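# PROBLEMS WITH CONTINUOUS SUBANALYTIC DATA ARE SOLVABLE AT NEWTON'S RATE

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonsmooth Newton method approaches a regular zero of a locally Lipschitz subanalytic mapping with error $O(2^{-(1+\gamma)^k})$. We show that another method attains this rate with no regularity, no Lipschitz condition and no derivatives. Consider any problem expressed by a formula of first-order logic about an unknown mapping $F$, such as an equation, a global minimization or an equilibrium problem. We give one algorithm for it, using exact real arithmetic and values of $F$, whose error after $k$ operations is $O(2^{-(1+\gamma)^k})$ whenever $F$ is continuous and globally subanalytic and a solution exists. The estimate is asymptotic: $\gamma>0$ and the implied constant depend on $F$. No deterministic algorithm achieves a $\gamma$ independent of $F$, even for regular equations in one variable.

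**Key words** Singular equation, subanalytic function, semismoothness, superlinear convergence, deflation, derivative-free method, global optimization.

## 1 Introduction

The convergence theory of the nonsmooth Newton method for $F(x)=0$ rests on two hypotheses [19]. The mapping must be semismooth, and the zero must be regular, meaning that the generalized Jacobians there are invertible. Bolte, Daniilidis and Lewis [2] showed that the first hypothesis is automatic for locally Lipschitz tame mappings. For subanalytic ones they obtained, near a regular zero $x^*$, the estimate

$$\|x_k-x^*\|\le C\,2^{-(1+\gamma)^k} \tag{1.1}$$

for some $\gamma>0$. We call this *Newton's rate*. The second hypothesis is not automatic, and the Newton method needs it: for $F(x)=x|x|^{1/2}$ the iteration is $x\mapsto x/3$. We ask whether such a slowdown belongs to the problem or only to the method.

For smooth equations much is known; see [11]. Deflation restores quadratic convergence at an isolated zero of a polynomial system by adding unknowns and differentiated equations [14]. Power series endgames extrapolate along a homotopy path [17], and a superlinear endgame for polynomial systems of corank one appears in [12]. Renegar [20] approximates solutions of arbitrary quantified formulas in $O(\log\log(1/\varepsilon))$ operations, when the data are explicitly given polynomials.

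For a nonsmooth function known only through evaluations, the available results require additional structure. The method of [16] is superlinear in its serious steps for convex functions satisfying second-order conditions. Charisopoulos and Davis [5] obtain local superlinear convergence under sharp growth when the optimal value is known. Gebken and Ulbrich [9] allow higher orders of growth, using derivatives of correspondingly high order.

To see the difficulty in general, let $\psi$ be analytic near $[-1,1]$, let $|c|<1$, and consider

$$F(x,y)=\max\{\,|y-\psi(x)|,\ |x-c|^{7/2}\,\},\qquad |x|\le 1 .$$

The only zero is $(c,\psi(c))$. Outside the cusp $|y-\psi(x)|\le|x-c|^{7/2}$, the value of $F$ does not involve $c$. It is therefore natural to learn the shape of the cusp together with its tip, so as to keep sampling inside it. In higher dimensions such cusps are nested, and one has to show that finitely many extra unknowns suffice.

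Our main result is that continuity and global subanalyticity alone give Newton's rate. This holds for every solvable problem that can be stated in terms of $F$ with polynomial inequalities and quantifiers, including nonconvex global minimization, minimax and bilevel problems. There are two forms.

- *Local form* (Theorem 3.8). Every isolated solution can be completed by finitely many auxiliary coordinates to the limit of a stationary, R-quadratically convergent iteration. Each step is a fixed sequence of arithmetic operations and evaluations of $F$.
- *Global form* (Theorem 3.9). One algorithm, which depends only on the statement of the problem and needs no starting point, converges to a solution at the rate (1.1). Here $k$ counts all operations and evaluations, and solutions need not be isolated.

Section 4 shows that $\gamma$ must depend on $F$, and gives a finite-precision version of the local form.

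These are asymptotic results. We do not bound $C$ or $1/\gamma$ in terms of the dimension, and the global algorithm includes an exhaustive search, so it is not offered as a practical solver. It has no stopping test. None is possible in this generality, since finitely many values of a function cannot exclude a narrow deep well.

The proof uses auxiliary unknowns as in deflation, Richardson extrapolation of Puiseux series as in [17], and identification in the limit in the sense of Gold [10]. The main new step is Proposition 3.3. It shows that quadratic refinement survives the elimination of a variable, whatever the singularity, at the price of a constant factor in cost.

## 2 Preliminaries

**Notation** We use the maximum norm and write $r_+=\max\{r,0\}$. *Subanalytic* always means globally subanalytic, that is, definable in the o-minimal structure $\mathbf R_{\rm an}$ [8]. We fix $n$ and $m$, and call $F:\mathbf R^n\to\mathbf R^m$ *admissible* if it is continuous and subanalytic. A continuous subanalytic mapping on a closed box becomes admissible after composition with the projection onto the box.

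**Definition 2.1** (problem). A *problem* is a formula $\varphi(z)$, $z\in\mathbf R^l$, built from rational constants and the symbols $+,\times,=,<,F_1,\dots,F_m$ by Boolean connectives and quantifiers over real variables. Given $F$, a *solution* is a point satisfying $\varphi$.

**Example 2.2.** The equation $F(z)=0$ is a problem. So is constrained global minimization:

$$F_2(z)\le0\ \text{ and }\ \forall y\ \big(F_2(y)\le 0\Rightarrow F_1(z)\le F_1(y)\big).$$

Variational inequalities, Nash equilibria and bilevel programs are written in the same way. Real constants in the data can be supplied as constant coordinates of $F$.

**Definition 2.3** (algorithms and schemes). An *algorithm* is a finite deterministic program for a random access machine with real registers (cf. [1]). Its constants are rational. Each exact arithmetic operation, comparison, memory access or evaluation of $F$ is one step. We write $z_k$ for the contents of its output registers after $k$ steps.

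A *scheme* is a program without loops or branches. Each instruction produces a rational constant, or applies $+,-,\times,\div$ or some $F_i$ to inputs and earlier results.

There are countably many schemes. For admissible $F$, a scheme computes a continuous subanalytic mapping on the open set where no division by zero occurs.

We use the following standard facts [6, 8]. Sets defined by formulas from subanalytic sets are subanalytic. A subanalytic set contains a dense relatively open subset of its closure. A nowhere dense subanalytic subset of a nonempty subanalytic set has smaller dimension. A positive subanalytic function of $t$ lies between two powers of $t$ as $t\downarrow0$, and also as $t\to+\infty$; we call this *polynomial boundedness*.

**Definable choice** [6, Chapter 6] *For every problem $\varphi$ there is a problem $\varphi^*$ which, for each admissible $F$, has exactly one solution. This point solves $\varphi$ whenever $\varphi$ has a solution.*

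Indeed, the usual rule for selecting a point from a finite union of points and intervals is expressed by a single formula. One applies it coordinate by coordinate, and selects $0$ if the set is empty.

**Uniform Puiseux lemma** *Let $h:\mathbf R^d\times\mathbf R\to\mathbf R$ be subanalytic. There are integers $p,q\ge1$ such that, for each $x$, there is a convergent expansion*

$$h(x,s^p)=\sum_{i\ge-q}c_i(x)s^i\qquad\text{for all small }s>0,$$

*in which either all coefficients vanish or $c_i(x)\ne0$ for some $i<q$.*

This follows from the preparation theorem [15, 18]. On each cell of a finite partition, that theorem writes $h$ as

$$A(x)\,|y-\xi(x)|^{\beta}\;U\big(\omega(x),\,A_1(x)|y-\xi(x)|^{1/p},\,A_2(x)|y-\xi(x)|^{-1/p}\big).$$

Here $\beta\in\frac1p\mathbf Z$, the argument of $U$ is bounded, and $U$ is analytic and nonzero near the closure of the range of that argument. For fixed $x$, all small $y>0$ lie in one cell. If $\xi(x)\ne0$, the expression is analytic at $y=0$, and is either nonzero there or identically zero. If $\xi(x)=0$, boundedness forces $A_2(x)=0$, and the leading exponent is $\beta$ unless $A(x)=0$.

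The coefficients $c_i$ are subanalytic, being defined successively by limits. Finitely many functions admit common values of $p$ and $q$.

**Tamm's theorem with parameters** [7] *Let $h:\mathbf R^d\times\mathbf R\to\mathbf R$ be subanalytic. There is an integer $\kappa$ such that, for all $(x,y)$, if $h(x,\cdot)$ is $C^\kappa$ near $y$, then it is analytic near $y$.*

## 3 Local and global convergence results

### 3.1 Refinable mappings

In this subsection $F$ is a fixed admissible mapping.

**Definition 3.1.** A subanalytic mapping $\theta:\mathbf R^d\to\mathbf R^r$, $d\ge0$, is *refinable* if there are an integer $N\ge1$ and a finite set $\mathcal P$ of schemes with the following property. For every $x$ there are $P\in\mathcal P$ and a *threshold* $\tau\in(0,1]$ such that $P(x,t,u)$ is defined and

$$\|P(x,t,u)-\theta(x)\|\le t^{2N}\quad\text{whenever}\quad 0<t<\tau,\ \ \|u-\theta(x)\|\le t^N. \tag{3.2}$$

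A function is *accessible* if it is a coordinate of a refinable mapping.

Running $P$ successively with $t,t^2,t^4,\dots$ reduces the error to any prescribed power of $t$ in a fixed number of runs. Neither the threshold nor the required initial accuracy depends on that power.

**Lemma 3.2.**

(i) *Polynomials with rational coefficients and the coordinates of $F$ are accessible.*

(ii) *Finitely many accessible functions on $\mathbf R^d$ are coordinates of a single refinable mapping. Their sums and products are accessible, as is any subanalytic function that at each point equals one of them.*

(iii) *Accessibility is preserved by substitution of a polynomial mapping with rational coefficients, and by substitution of $1/y$ for a variable $y$, with the convention $1/0=0$.*

**Proof.** The functions in (i) are computed exactly by schemes.

Given two refinable mappings with exponents $N_1,N_2$, run their schemes with $t^{N_2}$ and $t^{N_1}$ respectively. This refines the pair with exponent $N_1N_2$. To append a sum or product of coordinates, refine twice and perform the operation. The error is $O(t^{4N})$, hence at most $t^{2N}$ for small $t$. For the last assertion of (ii), enlarge $\mathcal P$ by the finitely many ways of copying one output.

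In (iii), the new argument is computed exactly, with a separate scheme for $y=0$. $\square$

**Proposition 3.3** (elimination of a variable). *Let $g:\mathbf R^d\times\mathbf R\to\mathbf R$ be accessible and $a:\mathbf R^d\to\mathbf R$ subanalytic. Assume that for each $x$ the limit $e(x)=\lim_{y\downarrow a(x)}g(x,y)$ is finite, and that one of the following holds:*

(a) *$a(x)=0$;*

(b) *$g(x,\cdot)$ is continuous, has a local minimum at $a(x)$, and is not constant on any neighborhood of $a(x)$.*

*Then $a$ and $e$ are accessible.*

**Proof.** Let $g$ be a coordinate of a refinable mapping $\theta$, with exponent $N$ and ordered set of schemes $\mathcal P$. Let $P_{x,y}$ be the first scheme that satisfies (3.2) at $(x,y)$ for some threshold, and let $\tau(x,y)$ be its largest threshold. Both depend subanalytically on $(x,y)$.

By the uniform Puiseux lemma there are $p,q$ such that, for each $x$, each sign $\sigma$ and all small $s>0$,

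$$\theta(x,a(x)+\sigma s^p)=\sum_{i\ge-q}c_i^\sigma(x)s^i,\qquad \tau(x,a(x)+\sigma s^p)>s^q. \tag{3.3}$$

By o-minimality, $P_{x,a(x)+\sigma s^p}$ is the same scheme $P^\sigma$ for all small $s$. Set

$$I=N(q+1),\qquad M=I+p+q+1,\qquad \Theta=\big(a,\ (c_i^\sigma)_{-q\le i\le I,\ \sigma=\pm}\big).$$

Both $a$ and $e$ are coordinates of $\Theta$. We show that $\Theta$ is refinable with exponent $M$.

Fix $x$ and omit it from the notation. The input consists of $t$ and a vector $(\tilde a,\tilde c_i^\sigma)$ within $t^M$ of $\Theta$. All estimates refer to $t\downarrow0$. Their constants may depend on $x$ and on the integers chosen, but are uniform in the input vector.

Call $b$ a *center* if it is computed from the input by a scheme and $b=a+O(t^M)$. For instance, $\tilde a$ is a center. For a center $b$ and an integer $j\ge1$, put

$$y_j^\sigma=b+\sigma(jt)^p .$$

*Step 1: sampling.* We claim that, for all $\nu\ge0$ and $K\geq 1$, a scheme computes the derivative $\theta^{(\nu)}(y_j^\sigma)$ with error $O(t^K)$.

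Since $M>p$, every point at distance $O(t^M)$ from $a+\sigma(jt)^p$ has the form $a+\sigma s^p$ with $s/t\to j$. At such points (3.3) gives $\theta^{(\nu)}=O(t^{-q-p\nu})$. In particular,

$$\theta(y_j^\sigma)=\theta(a+\sigma(jt)^p)+O(t^{-p-q}|b-a|). \tag{3.4}$$

It follows that

$$\sum_{i=-q}^{I}\tilde c_i^\sigma(jt)^i-\theta(y_j^\sigma)=O(t^{M-q})+O(t^{I+1})+O(t^{M-p-q})=O(t^{I+1}).$$

Put $t'=t^{q+1}$. For small $t$ this error is at most $t^I=(t')^N$, and $t'<\tau(y_j^\sigma)$ by (3.3). The sum is therefore a valid starting value for $P^\sigma$ at the point $y_j^\sigma$, with parameter $t'$. A fixed number of runs proves the claim for $\nu=0$.

For $\nu\ge1$, use the $\nu$th forward difference quotient with step $t^L$, where $L=\max\{M,\ K+q+p(\nu+1)\}$. Its truncation error is $O(t^K)$. The numbers $b+it^L$, $0\le i\le\nu$, are centers, so the required values can be computed with error $O(t^{K+\nu L})$. This proves the claim.

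*Step 2: improving the center.* We claim that, for every $K\ge M$, a scheme computes from a center $b$ a center $b'$ with

$$b'-a=O\big(t\,|b-a|+t^K\big). \tag{3.5}$$

In case (a), take $b'=0$. Assume (b), so that the expansions of $g$ in (3.3) have no negative powers and have constant term $g(a)$. Let $\lambda_j=(-1)^{j-1}\binom Kj$. The bound for a $K$th finite difference gives, for every smooth function $\chi$,

$$\Big|\sum_{j=1}^K\lambda_j\chi(jt)-\chi(0)\Big|\le t^K\max_{[0,Kt]}|\chi^{(K)}|. \tag{3.6}$$

Suppose first that, for some $\sigma$, the expansion of $g(a+\sigma h)$ in powers of $h>0$ contains a nonzero term with noninteger exponent. Let $\alpha$ be the least such exponent and put $\nu=\lceil\alpha\rceil$. Differentiating $\nu$ times removes all earlier terms. Hence $g^{(\nu)}(a+\sigma h)$ equals $h^{\alpha-\nu}$ times an analytic function of $s=h^{1/p}$ that is nonzero at $0$. Consequently

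$$E(y):=y-(\alpha-\nu)\frac{g^{(\nu)}(y)}{g^{(\nu+1)}(y)}\qquad\text{satisfies}\qquad E(a+\sigma s^p)=a+s^{p+1}\psi(s), \tag{3.7}$$

with $\psi$ analytic at $0$. Thus $E'(a+\sigma s^p)=O(s)$, and (3.6) yields

$$\sum_{j=1}^K\lambda_jE(y_j^\sigma)=\sum_{j=1}^K\lambda_jE(a+\sigma(jt)^p)+O(t|b-a|)=a+O(t^K+t|b-a|).$$

At $y_j^\sigma$, the denominator in (3.7) is bounded away from zero and the numerator is $O(t^{-p})$. By Step 1, the left side can therefore be computed with error $O(t^K)$. Take the result as $b'$.

Suppose now that neither expansion has a noninteger exponent. Then $g$ coincides on the two sides of $a$ with functions $g_+$ and $g_-$ analytic near $a$. Put

$$\phi=g_+-g_-\ \text{ if these germs differ},\qquad \phi=g_+'\ \text{ otherwise}.$$

By (b), $\phi$ vanishes at $a$ to a finite order $\nu\ge1$. Apply (3.6) to $\chi(s)=g_\sigma^{(i)}(b+\sigma s^p)$, whose derivatives are bounded uniformly for $b$ near $a$ and $s$ near $0$. Since $y_j^\sigma$ lies on side $\sigma$ of $a$, we obtain

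$$g_\sigma^{(i)}(b)=\sum_{j=1}^K\lambda_j\,g^{(i)}(y_j^\sigma)+O(t^K).$$

By Step 1 we can thus compute $b-\phi^{(\nu-1)}(b)/\phi^{(\nu)}(b)$ with error $O(t^K)$. This is a Newton step at a simple zero of an analytic function, so the result satisfies $b'-a=O(|b-a|^2+t^K)$. This proves (3.5).

*Step 3: improving the coefficients.* Take $K=3M$. Starting from $\tilde a$, apply Step 2 a total of $K$ times. We obtain a center $b=a+O(t^K)$.

Consider the analytic function $\chi(s)=s^q\theta(a+\sigma s^p)$. By Step 1 and (3.4), we can compute the vectors

$$\chi(jt)=\sum_{i=0}^{K-1}\big(c^\sigma_{i-q}t^i\big)j^i+O(t^K),\qquad j=1,\dots,K,$$

with error $O(t^{K-p})$. Inverting the rational Vandermonde matrix $(j^i)$ and dividing by powers of $t$ gives each $c_i^\sigma$, $i\le I$, with error

$$O(t^{K-p-q-I})=O(t^{2M+1}).$$

Together with $b$, these values approximate $\Theta$ within $t^{2M}$ for all small $t$.

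*Step 4: finitely many schemes suffice.* The scheme just built depends on $x$ only through $P^+$, $P^-$, the case that occurs in Step 2, and the values $\sigma,\alpha,\nu$ used there. Since $\alpha\in\frac1p\mathbf N$, it remains to bound $\alpha$ and $\nu$.

Let $\kappa$ be given by Tamm's theorem for $g$ and for the two functions $(x,w)\mapsto g(x,a(x)\pm w^2)$. If $2\alpha>\kappa$, the even function $w\mapsto g(a+\sigma w^2)$ is $C^\kappa$ near $0$. It is then a power series in $w^2$, contrary to the definition of $\alpha$.

If $g_+\ne g_-$ and $\nu>\kappa$, then $g$ is $C^\kappa$ near $a$, hence analytic, which is again a contradiction.

If $g_+=g_-$, then $\nu+1$ is the order of $g(x,a(x)+h)-g(x,a(x))$ at $h=0$. This order is bounded by the uniform Puiseux lemma. $\square$

**Remark 3.4.** The mapping $E$ is the Newton mapping of $|g^{(\nu)}|^{1/(\alpha-\nu)}$, a function that vanishes to first order on side $\sigma$ of $a$. Thus (3.7) is an instance of the $\gamma$-semismoothness estimate of [2], with $\gamma=1/p$. Extrapolation lets us use it while sampling at distance of order $t^p$ from $a$, far more than the current error. At that distance the stored coefficients provide valid starting values. This is why $I$ can be fixed before $K$, and why no further unknowns are needed.

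### 3.2 From formulas to minima and limits

Proposition 3.3 needs continuity, which quantifiers can destroy. We therefore express formulas through continuous functions.

**Definition 3.5.** Let $\mathcal T$ be the smallest class of functions $\mathbf R^d\to\mathbf R$, $d\ge0$, that contains the polynomials with rational coefficients and the coordinates of $F$, and is closed under:

(T1) sums, products and maxima of two functions, and substitution of polynomial mappings with rational coefficients;

(T2) passing from $g(x,y)$ to $\min_{|y|\le1}g(x,y)$;

(T3) passing from $g(x,s)$ to $\lim_{s\to+\infty}g(x,s)$, provided the convergence is locally uniform in $x$ for every admissible $F$.

A member of $\mathcal T$ is understood as one expression, evaluated for all admissible $F$. Sets defined from such expressions are understood in the same way. All these functions are continuous and subanalytic.

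**Lemma 3.6.** *For every admissible $F$, each function in $\mathcal T$ is accessible.*

**Proof.** Lemma 3.2 covers the generators and (T1).

For (T2), let $a(x)$ be the least minimizer of $g(x,\cdot)$ on $[-1,1]$ if this point lies in $(-1,1)$, and let $a(x)=0$ otherwise. Proposition 3.3 shows that $g(x,a(x))$ is accessible. The minimum equals $g(x,a(x))$, $g(x,-1)$ or $g(x,1)$, so Lemma 3.2(ii) applies.

For (T3), apply Proposition 3.3 to $g(x,1/y)$ with $a=0$. $\square$

Let $\mathcal Z$ be the class of zero sets of functions in $\mathcal T$. These functions may be taken nonnegative, and $\mathcal Z$ is closed under finite unions and intersections. Hence the finite unions of differences $Z\setminus Z'$, with $Z,Z'\in\mathcal Z$, form a Boolean algebra $\mathcal B$ in each dimension. The next proof adapts Hausdorff's classical decomposition of a set into differences of closed sets.

**Lemma 3.7.** *The solution set of every problem belongs to $\mathcal B$. For every $S\in\mathcal B$, the function $D_S=\min\{1,\operatorname{dist}(\cdot,S)\}$ belongs to $\mathcal T$, where $D_\emptyset=1$.*

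**Proof.** Let $Z=\{g=0\}$ and $Z'=\{h=0\}$, with $g,h\ge0$ in $\mathcal T$. Then

$$D_{Z\setminus Z'}(x)=\lim_{s\to\infty}\ \lim_{s'\to\infty}\ \min\Big\{1,\ \min_{\|v\|\le1}\big[\|v\|+s'g(x+v)+(1-s\,h(x+v))_+\big]\Big\}.$$

Indeed, the inner limit equals $\min\{1,\inf_{w\in Z}[\|w-x\|+(1-s\,h(w))_+]\}$. This is continuous in $(x,s)$ and decreases to $D_{Z\setminus Z'}(x)$. Both limits are monotone with continuous limit functions, so they are locally uniform by Dini's theorem. Taking finite minima proves the second assertion.

Let $\pi(x,y)=x$, with $x\in\mathbf R^d$ and $y\in\mathbf R$. For $S\in\mathcal B$, Dini's theorem also shows that

$$D_{\pi(S)}(x)=\lim_{s\to\infty}\min_{|y|\le1}D_S(x,sy)$$

belongs to $\mathcal T$. Thus $\overline{\pi(S)}\in\mathcal Z$.

After introducing extra quantified variables, we may assume that the atomic parts of a problem are polynomial conditions and equations $F_i(x)=y$. These define sets in $\mathcal B$. It therefore remains to prove that $E=\pi(Z\setminus Z')$ belongs to $\mathcal B$.

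Let $W\in\mathcal Z$ be the zero set of

$$(x,s)\mapsto\min_{|y|\le1}\big[g(x,sy)+(1-s\,h(x,sy))_+\big].$$

Its slices $W_s\subset\mathbf R^d$ are closed, increase with $s$, and have union $E$. Given $A\subset\mathbf R^d$ in $\mathcal Z$, put

$$B=\overline{E\cap A},\qquad A'=\bigcap_s\overline{B\setminus W_s}.$$

We have $B\in\mathcal Z$, because $E\cap A$ is the projection of a set in $\mathcal B$. The set $S=(B\times\mathbf R)\setminus W$ lies in $\mathcal B$ and satisfies

$$D_{B\setminus W_{s-1}}(x)\le D_S(x,s)\le D_{B\setminus W_s}(x).$$

By compactness both bounds increase to $D_{A'}(x)$, and by Dini's theorem they do so locally uniformly. Hence $A'\in\mathcal Z$. Since $A'\subset B\subset A$ and $B\setminus A'\subset E$,

$$E\cap A=(B\setminus A')\cup(E\cap A'). \tag{3.8}$$

Every nonempty relatively open subset of $B$ contains another one that lies in $E=\bigcup_{s\in\mathbf N}W_s$. By Baire's theorem it contains one that lies in a single $W_s$, and this one misses $A'$. Thus $A'$ is nowhere dense in $B$, so that $A'=\emptyset$ or $\dim A'<\dim A$.

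Starting from $A=\mathbf R^d$, apply (3.8) $d+1$ times. The last remainder is empty for every admissible $F$, and so $E\in\mathcal B$. $\square$

### 3.3 Convergence at Newton's rate

**Theorem 3.8** (local form). *Let $F$ be continuous and subanalytic.*

(i) *If the graph of $z:\mathbf R^d\to\mathbf R^l$ is the solution set of a problem, then the coordinates of $z$ are accessible.*

(ii) *Let $z^*$ be an isolated solution of a problem. There are a vector $\theta=(z^*,w^*)$, a scheme $P$, an integer $N\geq1$ and $\tau\in(0,1]$ such that, whenever $0<t_0<\tau$ and $\|u_0-\theta\|\le t_0^N$, the iteration*

$$u_{j+1}=P(t_j,u_j),\qquad t_{j+1}=t_j^2 \tag{3.9}$$

*is well defined and satisfies $\|u_j-\theta\|\le t_0^{N2^j}$ for all $j$.*

**Proof.** (i) We may assume $l=1$. By Lemma 3.7 the graph is a finite union of sets $Z_i\setminus Z_i'$, where $Z_i=\{g_i=0\}$ and $g_i\ge0$ belongs to $\mathcal T$. Put $a_i(x)=z(x)$ if $(x,z(x))\in Z_i\setminus Z_i'$, and $a_i(x)=0$ otherwise.

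In the first case $a_i(x)$ is an isolated zero of $g_i(x,\cdot)$, because $Z_i'$ is closed and the graph has only one point over $x$. It is thus a strict local minimizer. By Lemma 3.6 and Proposition 3.3, $a_i$ is accessible. At each point $z$ equals one of the $a_i$, so $z$ is accessible.

(ii) Adding a box with rational corners to the problem makes $z^*$ its only solution. Apply (i) with $d=0$, then Lemma 3.2(ii), and iterate (3.2). $\square$

The scheme $P$ and the starting vector depend on $F$. The next theorem removes the need to know them.

**Theorem 3.9** (global form). *For every problem $\varphi$ there is an algorithm with the following property. If $F$ is continuous and subanalytic and $\varphi$ has a solution, then there are a solution $z^*$ and constants $C,\gamma>0$, depending on $F$, such that*

$$\|z_k-z^*\|\le C\,2^{-(1+\gamma)^k}\qquad\text{for all }k.$$

To recognize a correct iteration we need an independent estimate of the solution, which may be very expensive.

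**Lemma 3.10.** *For each $g\in\mathcal T$ there is a terminating algorithm, independent of $F$, which computes from $k\in\mathbf N$ and $x$ a number $g^{[k]}(x)$ such that, for every admissible $F$,*

$$\sup_{\|x\|\le k}|g^{[k]}(x)-g(x)|\le1/k\qquad\text{for all large }k.$$

**Proof.** We use induction on the expression. The generators are computed exactly. In each operation of Definition 3.5, replace every ingredient $h$ by $h^{[2^k]}$. This suffices for (T1), because the functions and polynomial mappings involved are bounded by a power of $k$ on $\|x\|\le k$.

In (T2), also replace $[-1,1]$ by a grid of mesh $2^{-k}$. For real $r\geq1$, let $\mu(r)$ be the largest number in $(0,1]$ such that $|h(x,y)-h(x,y')|\le1/(2r)$ whenever $\|x\|\le r$, $y,y'\in[-1,1]$ and $|y-y'|\le\mu(r)$. This function is positive and subanalytic. By polynomial boundedness, $\mu(k)\ge2^{-k}$ for large $k$.

In (T3), also replace the limit by the value at $s=2^k$. The least $S(r)\ge1$ such that $|h(x,s)-g(x)|\le1/(2r)$ for all $\|x\|\le r$ and $s\ge S(r)$ is finite and subanalytic in $r$. Hence $S(k)\le2^k$ for large $k$.

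In both cases the total error is eventually at most $2^{-k}+1/(2k)\le 1/k$. $\square$

**Proof of Theorem 3.9.** Let $z^*$ be the point given by definable choice, and let $a$ be one of its coordinates. By Lemma 3.7, $D_{\{a\}}\in\mathcal T$. For all large $s$,

$$a=\min_{|y|\le1}\big[sy+s^2D_{\{a\}}(sy)\big],$$

so the constant $a$ belongs to $\mathcal T$. By Lemma 3.10, an algorithm depending only on $\varphi$ computes points $z^{[k]}$ with $\|z^{[k]}-z^*\|\le1/k$ for all large $k$.

A *candidate* is a triple $(P,t_0,u_0)$, where $t_0\in(0,1/2]$ is rational, $u_0\in\mathbf Q^r$ for some $r\ge l$, and $P$ is a scheme with $1+r$ inputs and $r$ outputs. Fix an effective enumeration of the candidates. For each one, let $v_j$ denote the first $l$ coordinates of the iterate $u_j$ in (3.9). Call the candidate *good* if all iterates are defined, $v_j\to z^*$, and

$$\|v_i-v_j\|\le2t_i\qquad\text{for all }i\le j. \tag{3.10}$$

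A good candidate exists, by Theorem 3.8(ii) applied to $\varphi^*$. Every good candidate satisfies

$$\|v_j-z^*\|\le2t_j\le2\cdot2^{-2^j}. \tag{3.11}$$

A candidate *passes test $k$* if $u_0,\dots,u_k$ are defined, (3.10) holds for $i\le j\le k$, and $\|v_k-z^{[k]}\|\le2/k$. Each test is a finite computation. By (3.11), a good candidate passes all tests with $k$ large. Any other candidate fails all tests with $k$ large, since it divides by zero, or violates (3.10), or has $v_j$ converging to a point other than $z^*$.

The algorithm alternates single steps of two processes with separate memories.

*Selector.* In round $k=1,2,\dots$, apply test $k$ to the first $k$ candidates, and nominate the first that passes, if there is one.

*Worker.* Run (3.9) for the current nominee, copying each $v_j$ to the output. Restart only when the nominee changes.

After finitely many steps the nominee is permanently the first good candidate. Its scheme has fixed length, so each further iteration takes at most a fixed number $c$ of steps of the algorithm. Thus, for some $k_0$, at least $(k-k_0)/c$ iterations are complete at time $k$. By (3.11), the conclusion holds for every $\gamma>0$ with $1+\gamma<2^{1/c}$. $\square$

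## 4 An illustration: the cost of solving a nonsmooth equation

By Theorem 3.9, one algorithm approximates a zero of any admissible mapping that has one, to accuracy $\varepsilon$, in $O(\log\log(1/\varepsilon))$ steps. The form of this estimate cannot be improved, even in the regular case treated in [2] and even when derivatives are available. The argument follows the tradition of [4].

**Theorem 4.1.** *Let $\rho>1$. Consider any deterministic rule which, from the values of $F$ and $F'$ at its first $k$ queries, produces an estimate $z_k$ and a new query $x_{k+1}$. There are $A>0$ and a subanalytic $C^1$ function $F:\mathbf R\to\mathbf R$, with $2/3\le F'\le2$, whose zero $z^*$ satisfies*

$$|z_k-z^*|\ge2^{-A\rho^k}\qquad\text{for all }k\geq 0.$$

**Proof.** Choose an odd integer $p\geq 3$ with

$$\eta:=1-\frac1\rho-\frac{2}{p(\rho-1)}>0.$$

Put $\delta_k=2^{-A\rho^k}$ for $k\ge-1$, and $B_k=(p+1)(4k+8)^p\,3^{2k+4}$ for $k\geq0$. Take $A$ so large that $\delta_{k+1}\le\delta_k/9$ for all $k$ and $\sum_{k\ge0}8B_k\delta_k^\eta\le1/2$.

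Let $H$ be the real Banach space, with the supremum norm, of bounded holomorphic functions $\chi$ on $|w|<2$ that are real on the real axis and satisfy $\chi(w)=\chi(0)+O(w^{p+1})$. For $\|\chi\|\le1/2$, define

$$G_\chi(v)=v+\chi(v^{1/p})\qquad(|v|\le1),$$

and extend $G_\chi$ to $\mathbf R$ by its tangent lines at $\pm1$. For $|v|\le 1$ and $w=v^{1/p}$, we have $G_\chi'(v)=1+\chi'(w)/(pw^{p-1})$. Cauchy's estimate on $|w|=1$ and the maximum principle show that $G_\chi$ is $C^1$ with $|G_\chi'-1|\le1/2$. Its inverse $F_\chi$ is subanalytic, satisfies $2/3\le F_\chi'\le2$, and vanishes at $\chi(0)$.

We construct $\chi_0=0,\chi_1,\dots$ inductively. Suppose that the rule, run on $F_{\chi_k}$, receives values $v_i=F_{\chi_k}(x_i)$ with $|v_i|\ge\delta_{i-1}$ for $1\le i\le k$. Put

$$R(w)=(1-w^2)^2\prod_{i\le k,\ |v_i|\le1}\big(1-w/v_i^{1/p}\big)^2 .$$

Let $Q$ be the Taylor polynomial of degree $p$ of $1/R$ at $0$, and let $\Delta_k=QR$. Then $\Delta_k\in H$ and $\Delta_k(0)=1$. Because of the double zeros of $R$, adding a small multiple of $\Delta_k$ to $\chi_k$ changes none of the first $k$ answers. It therefore changes neither $z_k$ nor $x_{k+1}$.

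The polynomial $R$ has at most $2k+4$ roots, with moduli between $\delta_{k-1}^{1/p}$ and $1$. The coefficient of $w^j$ in $1/R$ thus has modulus at most $(2k+4)^j\delta_{k-1}^{-j/p}$. Also $|1-w/\zeta|\le3/|\zeta|$ for $|w|\le2$ and $0<|\zeta|\le1$. Consequently

$$\|\Delta_k\|\le B_k\,\delta_{k-1}^{-1}\prod_{i=0}^{k-1}\delta_i^{-2/p}\le B_k\,\delta_k^{\eta-1}.$$

Choose $\beta_k\in\{0,4\delta_k,8\delta_k\}$ so that $\chi_k(0)+\beta_k$ is at distance at least $2\delta_k$ from both $z_k$ and $x_{k+1}$. This is possible because each point excludes at most one choice. Set $\chi_{k+1}=\chi_k+\beta_k\Delta_k$. The choice of $A$ keeps the norm at most $1/2$. Moreover $|F_{\chi_{k+1}}(x_{k+1})|\ge\frac43\delta_k$, so the induction continues.

The sequence converges in $H$ to some $\chi$, and $F_\chi$ gives the same first $k$ answers as $F_{\chi_k}$ for every $k$. Finally,

$$|z_k-\chi(0)|\ge2\delta_k-\sum_{j>k}8\delta_j\ge\delta_k. \qquad\square$$

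Taking $\rho<1+\gamma$ shows that no algorithm satisfies Theorem 3.9 for the problem $F(z)=0$ with one $\gamma$ for all $F$.

**Remark 4.2.** Continuity cannot be dropped from Theorem 3.9. Let $F$ equal $1$ on $[c,+\infty)$ and $0$ elsewhere, and ask for the least $z$ with $F(z)=1$. As $c$ varies, $z_k$ takes at most $2^k$ values. By the Borel–Cantelli lemma, for almost every $c$ the error exceeds $4^{-k}$ for all large $k$.

Exact arithmetic is not essential to the local form. Brent [3] showed that computing a simple zero of a smooth function to high precision costs about as much as evaluating the function. The same holds for all the problems considered here.

**Theorem 4.3.** *Let $F$ be continuous and subanalytic, and let $z^*$ be an isolated solution of a problem, or the solution in Theorem 3.9. Suppose that $T(b)$ bit operations suffice to perform an arithmetic operation or evaluate $F$, with absolute error at most $2^{-b}$, on dyadic arguments having at most $b$ digits on each side of the binary point. Assume that $T(b)/b$ is nondecreasing. Then a Turing machine, which may depend on $F$ and $z^*$, computes $z^*$ within $2^{-b}$ in $O(T(cb))$ bit operations, for some constant $c$.*

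**Proof.** Take $\theta,P,N,\tau$ from Theorem 3.8(ii). The scheme $\widehat P(t,u)=P(t^2,P(t,u))$ has error at most $t^{4N}<t^{2N}$ on the compact ball $\|u-\theta\|\le t^N$.

Perturb the result of each instruction of $\widehat P$ by at most $\delta$. By continuity and compactness, for each $t<\tau$ there is $\delta(t)>0$ such that, on this ball and for $\delta\le\delta(t)$, the computation remains defined, all its values have modulus at most $1/\delta(t)$, and its error is at most $t^{2N}$. These conditions are subanalytic, so $\delta(\cdot)$ can be chosen subanalytic. Hence $\delta(t)\ge t^L$ for some integer $L\ge1$ and all small $t$.

Put $t_j=2^{-2^j}$. Fix a large $j_0$ and a dyadic vector within $t_{j_0}^N$ of $\theta$. For $j\ge j_0$, apply $\widehat P(t_j,\cdot)$, rounding to $c_02^j$ digits, where $c_0$ is a sufficiently large constant. This step costs $O(T(c_02^j))$ and leaves an error of at most $t_{j+1}^N$. Stop at the first $j$ with $2^j\ge b$. Since $T(b)/b$ is nondecreasing, the total cost is bounded by a constant times $T(c_02^j)$ for this last index. $\square$

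In particular, if a continuous subanalytic mapping is computable in polynomial time in this sense, then so are the digits of each of its isolated zeros, however singular. The same holds for the minimum of each of its coordinates over a closed box with rational corners. Without subanalyticity, the zero of a strictly increasing polynomial-time function can have arbitrarily high complexity [13, Chapter 4].
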